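\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\GM}{\mathcal{G}_M}
\newcommand{\eps}{\varepsilon}
\newcommand{\ue}{u_{\varepsilon}}
\newcommand{\ueh}{u_{\varepsilon,h}}

\theoremstyle{plain}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{problem}[proposition]{Problem}
\newtheorem{remark}[proposition]{Remark}

\begin{document}

\title[The residual error estimate for Fredholm networks]{An elementary proof of the residual error estimate for the training of Fredholm networks}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We give a short and self-contained proof of the a priori residual estimate of Gel\ss, Issagali, and Kornhuber for Fredholm networks trained by Tikhonov regularization and piecewise constant Ritz-Galerkin discretization. The proof inserts one test function into each of two error equations. It needs no spectral theory, no C\'ea lemma, and no Poincar\'e inequality on general convex domains. Under the same assumptions, it sharpens the bound $\eps^2+\eps^{-2}h^2$ to $\eps^2+h^2$, with explicit constants.
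\end{abstract}

\maketitle

\section{Introduction}

Infinitely wide shallow neural networks depend linearly on a parameter function, so that their training can be studied with the tools of linear inverse problems. Links between training and integral equations appear, e.g., in the work of Burger and Engl~\cite{BE}, and a variational formulation with Sobolev penalties was recently investigated in~\cite{BBCM}. Gel\ss, Issagali, and Kornhuber~\cite{GIK} train such \emph{Fredholm networks} by Tikhonov regularization with parameter $\eps$ and Ritz-Galerkin discretization with mesh size $h$. Their main theoretical result~\cite[Proposition~4.4]{GIK} bounds the loss $J$ of the piecewise constant approximation $\ueh$ according to
\begin{equation}\label{eq:GIK}
0\le J(\ueh)\le C\left(\eps^2+\eps^{-2}h^2\right).
\end{equation}
Their proof, the only one of this statement that we know of, first estimates the error in the parameter function. To this end, it invokes a convergence rate theorem from spectral regularization theory~\cite[Theorem~4.3]{EHN}, C\'ea's lemma, and the Payne-Weinberger inequality on convex domains~\cite{PW,Beb}.

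The purpose of this note is to prove \eqref{eq:GIK} without these three results. The loss depends only on the image of the error under the integral operator, so the error itself need not be estimated. For suitable test functions, the Tikhonov term in each error equation is a square and can be dropped. What remains has the form $\|y\|^2\le (f,y)$ and gives $\|y\|\le\|f\|$. As we never divide by $\eps$, the factor $\eps^{-2}$ does not arise.

The devices involved are classical. Our first test is the usual variational treatment of a source condition, cf.~\cite{EKN} and \cite[Theorem~3.1]{LR}. Our second test uses the $L^2$-projection, as is customary for piecewise constant discretizations in optimal control, cf.~Falk~\cite{Falk} and, e.g., \cite[Theorem~6.6]{BMV}. The resulting inequality can also be extracted from best approximation in the energy norm, on which the Ritz-Tikhonov theory in~\cite[Chapter~4]{Gro} is based. Averaging one variable at a time is a textbook route to the Poincar\'e inequality on a box. Our contribution is the observation that these elementary steps alone yield \eqref{eq:GIK}, in a sharper form.

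Another well-established approach to discretized Tikhonov regularization compares values of the regularized functional~\cite{NS,PRS}. It leads to a quadratic inequality for the residual in terms of the approximability of the \emph{unregularized} solution, see the proof of \cite[Theorem~2.6]{PRS}. The order $\eps^2+h^2$ can be reached in this way as well. However, \cite{GIK} assumes regularity only of the \emph{regularized} solution, so that the comparison argument has to be supplemented by estimates of the regularization error, both in parameter space and in data space.

We describe the training problem in Section~\ref{sec:FN} and its discretization and regularization in Section~\ref{sec:DR}. The residual estimate is stated and proved in Section~\ref{sec:RES}, and Section~\ref{sec:CON} comments on the scope of the argument. Numbered references to~\cite{GIK} follow the arXiv version.

\section{Fredholm networks and training problems}\label{sec:FN}

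\subsection{Architecture}
Let $Q\subset\R^s$ be a bounded box with volume $|Q|>0$, and let $(\cdot,\cdot)$ and $\|\cdot\|$ denote scalar product and norm in $L^2(Q)$. For an input domain $X\subset\R^d$ and a kernel function $\psi\colon X\times Q\to\R$, the Fredholm network with parameter function $v\in L^2(Q)$ is
\[
\cG v(x)=\frac1{|Q|}\int_Q\psi(x,\eta)v(\eta)\;d\eta .
\]

\subsection{Point data and loss functional}
Given data $(x_j,F(x_j))\in X\times\R$, $j=1,\dots,M$, we set $F_M=(F(x_j))_{j=1}^M$ and $\GM v=(\cG v(x_j))_{j=1}^M$. We equip $\R^M$ with the scalar product $(y,z)_M=\frac1M\sum_{j=1}^My_jz_j$ and the induced norm $\|\cdot\|_M$. The adjoint $\GM^*$ is taken in this scalar product. Its null space $N(\GM^*)$ and the range $R(\GM^*\GM)$ are not affected by the factor $1/M$.

As in~\cite{GIK}, we assume throughout that
\begin{equation}\label{eq:BND}
\frac1M\sum_{j=1}^M\int_Q\psi(x_j,\eta)^2\;d\eta\le C_\psi
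\end{equation}
with $C_\psi<\infty$ independent of $M$. By the Cauchy-Schwarz inequality, we then have
\begin{equation}\label{eq:K}
\|\GM v\|_M\le K\|v\|\quad\forall v\in L^2(Q),\qquad K=C_\psi^{1/2}/|Q| .
\end{equation}
Training is based on the loss functional $J(v)=\|F_M-\GM v\|_M^2$.

\begin{problem}\label{prob:TRAIN}
Find a minimizer $u$ of $J$ on $L^2(Q)$.
\end{problem}

Every solution satisfies the normal equation
\begin{equation}\label{eq:NORMAL}
\GM^*(F_M-\GM u)=0 .
\end{equation}

\section{Discretization and regularization}\label{sec:DR}

\subsection{Piecewise constant ansatz functions}
Let $Q$ be partitioned into $n$ boxes, e.g., hypercubes, of diameter at most $h$, and let $L_n\subset L^2(Q)$ consist of the functions that are constant on each of these cells. The orthogonal projection $P\colon L^2(Q)\to L_n$ takes the mean value on each cell. We include the short proof of its well-known approximation property.

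\begin{proposition}\label{prop:APPROX}
Every $v\in H^1(Q)$ satisfies $\|v-Pv\|\le h\|\nabla v\|$.
\end{proposition}

\begin{proof}
Consider a cell $q=I_1\times\dots\times I_s$. By density, we may assume $v\in C^1(\overline q)$. Let $A_k$ denote averaging over $\eta_k\in I_k$, which does not increase the norm $\|\cdot\|_q$ of $L^2(q)$. The fundamental theorem of calculus gives $|v-A_kv|\le\int_{I_k}|\partial_kv|\,d\eta_k=|I_k|\,A_k|\partial_kv|$ pointwise. As $Pv=A_1\cdots A_sv$ on $q$, we get
\[
\|v-Pv\|_q=\Big\|\sum_{k=1}^sA_1\cdots A_{k-1}(v-A_kv)\Big\|_q
\le\sum_{k=1}^s|I_k|\,\|\partial_kv\|_q\le h\|\nabla v\|_q ,
\]
using $\sum_k|I_k|^2\le h^2$ in the last step. Now square and sum over all cells.
\end{proof}

\subsection{Tikhonov regularization and variational formulation}
For $\eps>0$, the regularized loss functional is $J_\eps(v)=J(v)+\eps\|v\|^2$.

\begin{problem}\label{prob:REG}
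Find the minimizer $\ue$ of $J_\eps$ on $L^2(Q)$ and the minimizer $\ueh$ of $J_\eps$ on $L_n$.
\end{problem}

These minimizers are characterized by the variational equalities
\begin{align}
(\GM\ue-F_M,\GM v)_M+\eps(\ue,v)&=0\qquad\forall v\in L^2(Q),\label{eq:VAR}\\
(\GM\ueh-F_M,\GM v)_M+\eps(\ueh,v)&=0\qquad\forall v\in L_n,\label{eq:VARH}
\end{align}
which are uniquely solvable by the Riesz representation theorem.

\section{Residual error estimates}\label{sec:RES}

We now state the main result. Its assumptions are exactly those of \cite[Proposition~4.4]{GIK}.

\begin{proposition}\label{prop:MAIN}
Let \eqref{eq:BND} and $N(\GM^*)=\{0\}$ hold. Let $u\in R(\GM^*\GM)$ solve Problem~\ref{prob:TRAIN}, and let $\ue\in H^1(Q)$. Denote by $w\in\R^M$ the unique vector with $u=\GM^*w$. Then
\begin{equation}\label{eq:MAIN}
J(\ueh)^{1/2}\le\eps\|w\|_M+Kh\|\nabla\ue\| .
\end{equation}
In particular, \eqref{eq:GIK} holds, without any restriction on $\eps>0$ or $h>0$, with
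\begin{equation}\label{eq:C}
C=\|w\|_M^2+K^2\|u\|^2+K^2\|\nabla\ue\|^2 .
\end{equation}
\end{proposition}

\begin{proof}
From \eqref{eq:NORMAL} and $N(\GM^*)=\{0\}$ we get $F_M=\GM u$. Set $e=u-\ue$ and $e_h=\ue-\ueh$. Then \eqref{eq:VAR} and the difference of \eqref{eq:VAR} and \eqref{eq:VARH} read
\begin{alignat*}{2}
(\GM e,\GM v)_M+\eps(e,v)&=\eps(u,v)=(\eps w,\GM v)_M&\qquad&\forall v\in L^2(Q),\\
(\GM e_h,\GM v)_M+\eps(e_h,v)&=0&\qquad&\forall v\in L_n .
\end{alignat*}
Insert $v=e$ into the first equation and $v=Pe_h=e_h-(\ue-P\ue)$ into the second. Dropping the nonnegative terms $\eps\|e\|^2$ and $\eps(e_h,Pe_h)=\eps\|Pe_h\|^2$ leaves
\[
\|\GM e\|_M^2\le(\eps w,\GM e)_M,\qquad
\|\GM e_h\|_M^2\le(\GM(\ue-P\ue),\GM e_h)_M .
\]
Hence, by the triangle and Cauchy-Schwarz inequalities,
\begin{equation}\label{eq:ABSTRACT}
J(\ueh)^{1/2}=\|\GM e+\GM e_h\|_M\le\eps\|w\|_M+\|\GM(\ue-P\ue)\|_M ,
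\end{equation}
and \eqref{eq:MAIN} follows from \eqref{eq:K} and Proposition~\ref{prop:APPROX}.

For $\eps\le1$, we obtain \eqref{eq:GIK} from \eqref{eq:MAIN} by $h\le\eps^{-1}h$ and the Cauchy-Schwarz inequality in $\R^2$. For $\eps>1$, it follows from $J(\ueh)\le J_\eps(0)=\|\GM u\|_M^2\le C\eps^2$.
\end{proof}

The next two remarks relate Proposition~\ref{prop:MAIN} to the precise formulation in~\cite{GIK}.

\begin{remark}
For the given operator $\GM$, the constant \eqref{eq:C} depends only on $u$ and $\ue$, as required. More precisely, write $u=\GM^*\GM z$. The proof in~\cite{GIK} produces a constant involving $K$, $\|z\|$, and $\|\ue\|_{H^1(Q)}$. Since $w=\GM z$, we have $\|w\|_M\le K\|z\|$ and $\|u\|\le K^2\|z\|$. Thus \eqref{eq:C} is bounded in terms of the same three quantities, with no further dependence on $M$, $s$, $\eps$, or $h$.
\end{remark}

\begin{remark}
In~\cite{GIK}, the function $\ueh$ is introduced through the linear system $(\eps I+A^\top A)U=A^\top F_M$, where the columns of $A$ are the images under $\GM$ of an orthonormal basis of $L_n$. This system is identified there with the minimization of $J_\eps$ on $L_n$, and we have adopted this normalization. Read literally, the system lacks a factor $1/M$ and provides the minimizer $\hat u\in L_n$ of $J_\eps+(M-1)J$. Our estimates cover this reading, too. For $M=1$, we have $\hat u=\ueh$. For $M>1$, the two minimality properties give
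\[
(M-1)\big(J(\hat u)-J(\ueh)\big)\le J_\eps(\ueh)-J_\eps(\hat u)\le0 ,
\]
so that $J(\hat u)\le J(\ueh)$.
\end{remark}

If regularity is assumed for $u$ instead of $\ue$, then a single test suffices and the constants become independent of $\eps$.

\begin{remark}
Replace the assumption $\ue\in H^1(Q)$ in Proposition~\ref{prop:MAIN} by $u\in H^1(Q)$. As $u=\GM^*w$ is a linear combination of the functions $\psi(x_j,\cdot)$, this holds, e.g., for logistic and Gaussian kernels. Set $r=\GM(u-\ueh)$ and $y=\GM(u-Pu)$. Inserting $v=Pu-\ueh$ into \eqref{eq:VARH} gives $(r-\eps w,r-y)_M=-\eps\|v\|^2\le0$. In view of the identity
\[
2(r-\eps w,r-y)_M=\|r\|_M^2+\|r-\eps w-y\|_M^2-\eps^2\|w\|_M^2-\|y\|_M^2 ,
\]
together with \eqref{eq:K} and Proposition~\ref{prop:APPROX}, we conclude that
\[
J(\ueh)=\|r\|_M^2\le\eps^2\|w\|_M^2+K^2h^2\|\nabla u\|^2 .
\]
\end{remark}

\section{Conclusion and outlook}\label{sec:CON}

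We have derived the residual estimate of~\cite{GIK} directly from the variational equalities, by two test functions and one-dimensional calculus. The sharper form \eqref{eq:MAIN} also relaxes the coupling of the parameters. If $\|\nabla\ue\|$ stays bounded, then \eqref{eq:GIK} guarantees at best a loss of order $h$, attained for $\eps\sim h^{1/2}$, while \eqref{eq:MAIN} guarantees the order $h^2$ for every $\eps\le h$.

The derivation of \eqref{eq:ABSTRACT} uses only the relations $F_M=\GM u$ and $u=\GM^*w$ for a bounded linear operator between Hilbert spaces. Under these two conditions, it therefore applies unchanged to function data in $L^2(X)$ and to any closed ansatz space, including the polynomial spaces used in the experiments of~\cite{GIK}. Like \eqref{eq:GIK}, it presupposes exact solution of the discrete problem. Tensor trains of prescribed rank do not form a linear space, so that residual estimates for the corresponding approximations would require an additional argument.

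\end{document}
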